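# The Price of Tuning Momentum: Matching the Best Run in Hindsight on Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Many optimizers, e.g., DEAM, compute the momentum weight automatically so that it need not be tuned. We ask how many oracle queries any algorithm needs to come within $\epsilon$, on every loss, of the best fixed weight chosen in hindsight. The losses are convex, $L$-smooth and high-dimensional, with a minimizer within distance $R$.

Consider $K$ heavy-ball runs of $T$ steps, with learning rates of order $1/L$ and weights above a constant smaller than one. Let $T$ be at least logarithmic in the inverse spacing of this grid. We prove that matching the best run takes $\Theta(\min\{KT,\sqrt{LR^2/\epsilon}\})$ queries, even for randomized algorithms. Up to constants, it is optimal either to run every candidate or to ignore them all.

When the weight ranges over $[0,1)$, the gap is exponential. There are losses on which the best weight reaches an exact minimizer in $O(\log(LR^2/\epsilon))$ steps, while every algorithm needs $\Omega(\sqrt{LR^2/\epsilon})$ queries. This gap persists for Nesterov momentum, up to a polylogarithmic factor.

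## 1 Introduction

Most large models are trained by gradient methods with momentum. Let $\alpha$ be the learning rate and $\beta$ the momentum weight. With $g_t=\nabla f(w_t)$ and $v_0=0$, the two classical forms are

$$
v_{t+1}=\beta v_t-\alpha g_t,\qquad
w_{t+1}=\begin{cases}w_t+v_{t+1}&\text{heavy ball (HB)},\\ w_t+\beta v_{t+1}-\alpha g_t&\text{Nesterov (NAG)}.\end{cases}
$$

They are due to Polyak [19] and Nesterov [17]. Adam [13], without preconditioning and bias correction, is HB with a rescaled learning rate.

The weight is usually chosen by trial. Bai, Ren and Zhang [2] give a quadratic on which Adam converges sooner with weight $0$ than with weight $0.9$. They propose DEAM, which computes the weight from the angle between the momentum and the gradient. The hope behind such rules is that one adaptive run can do as well as the best fixed weight would have done on the loss at hand. Worst-case rates do not tell us whether this is possible.

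There are two obvious ways to match the best of $K$ runs of length $T$ to within $\epsilon$. Grid search uses $K(T+1)$ queries. The fast gradient method ignores the candidates and minimizes the loss with $O(E)$ queries, where

$$E=\sqrt{LR^2/\epsilon}.$$

On quadratics there is a much cheaper way, because all the runs share one Krylov space. In this paper we show that no such shortcut exists for general smooth convex losses. We summarize the results as follows, for learning rates of order $1/L$ and sufficiently large dimension and $E$.

- **A tight law for HB (Theorem 1).** Suppose the grid has spacing $\gamma$, its weights exceed a constant $\beta_-<1$, and $T\ge C\log(2/\gamma)$. Then matching the best run takes $\Theta(\min\{KT,E\})$ queries.
- **Optimality of grid search for NAG (Theorem 2).** Suppose also that the weights are bounded away from one. Then the cost is $\Theta(KT)$ whenever $E\ge KT^{5/2}$.
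- **An exponential gap (Corollary 1).** Let the weight range over $[0,1)$ and let $T\ge C\log E$. The cost is $\Theta(E)$ for HB and $\Omega(E/\log^{3/2}E)$ for NAG.

The lower bounds apply to all randomized first-order algorithms, including DEAM, restart schemes and random search with early stopping.

Section 2 reviews related work. Section 3 gives the construction and its analysis. Section 4 describes weaker benchmarks that can be matched cheaply, and Section 5 concludes.

## 2 Related Works

**Adaptive Momentum:** Restart tests [18] reset the momentum when it disagrees with the gradient, although the test may never fire [3]. Other methods differentiate through training [15]. Online scaling [9] competes with the best fixed scaling evaluated along the algorithm's own trajectory. Our benchmark is the trajectory that each candidate would itself have produced.

**Hyperparameter Selection:** Gupta and Roughgarden [11] learn step sizes from sampled instances, and Chen and Hazan [7] compete with a class of optimizers over many episodes. Carmon and Hinder [6] measure the price of unknown problem parameters against minimax rates. We study the query cost of competing with the candidates on a single instance, for which we know of no earlier lower bound.

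**Instability of Momentum:** HB can cycle on strongly convex losses [14, 10]. Attia and Koren [1] show that NAG can amplify small perturbations exponentially. We borrow these two phenomena and use them to send nearby candidates in orthogonal directions.

**Oracle Lower Bounds:** We use Nemirovski's maximum of affine functions [16], local smoothing [12], and random hidden directions [21, 8]. Woodworth and Srebro [21] use many hidden chains for finite sums, where the oracle restricts each query to one summand. Here a query sees the whole loss, so the loss itself must prevent the chains from being explored in parallel.

## 3 Proposed Construction

Let $\mathcal F(L,R)$ consist of the convex $L$-smooth losses, in any finite dimension, with a minimizer within distance $R$ of $w_0$. A query at $w$ returns $f(w)$ and $\nabla f(w)$. The lower bounds also hold if it returns any information determined by $f$ on an arbitrarily small neighborhood of $w$.

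**Definition 1.** Let $\mathcal G$ be a set of candidates $(\alpha,\beta)$. Then $\mathrm{Cost}(\mathcal G,T,\epsilon)$ is the least number of queries with which a randomized algorithm can return, for every $f\in\mathcal F(L,R)$ and with probability at least $1/2$, a point $w$ satisfying

$$f(w)\le\inf_{(\alpha,\beta)\in\mathcal G}f(w_T^{\alpha,\beta})+\epsilon.$$

The algorithm knows $L,R,\mathcal G,T$ and $\epsilon$.

**Definition 2.** Fix $a\in(0,1]$. A *grid with spacing* $\gamma\in(0,1]$ is a set of $K$ candidates in $[a/L,4/L]\times[\beta_-,1)$ such that $L|\alpha-\alpha'|+|\beta-\beta'|\ge\gamma$ for distinct candidates.

The threshold $\beta_-\in[0.9,1)$ depends only on $a$, and we will increase it finitely many times. For NAG we also fix $\beta_+<1$ and assume that all weights are at most $\beta_+$. The constants $c,C>0$ depend only on $a$ and, for NAG, on $\beta_+$.

The hard loss has three mechanisms.

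1. **Clock.** All runs descend a one-dimensional slope. At time 2, run $k$ receives a small push in its own direction $u_{k,0}$.
2. **Relay.** Walls amplify this velocity and pass it through hidden directions $u_{k,1},\dots,u_{k,n}$.
3. **Lock and key.** One random run $k^*$ is finally deflected to the minimizer of a classical hard function.

An algorithm must then either minimize the hard function or follow many relays to their ends.

**Normalization.** The range of learning rates is covered by $C$ intervals $[\beta_-\bar\alpha,\bar\alpha]$ with $\bar\alpha L\in[a,4]$. We keep the candidates in the most populated interval and multiply the loss and $\epsilon$ by $\bar\alpha$. This changes $K$ and $\gamma$ by constant factors and leaves $E$ unchanged. Discarding candidates is harmless, because a retained one will reach a minimizer. We may therefore assume that

$$(\alpha_k,\beta_k)\in[\beta_-,1]^2,\qquad a\le L\le4.$$

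Put $\ell=a/4$ and $r=R/3$. Write $w=(p,x)\in\mathbb R\times\mathbb R^d$ and start from $w_0=(3r,0)$. Take orthonormal vectors $u_{k,i}$, for $1\le k\le K$ and $0\le i\le n$, together with $e_1,\dots,e_N$. Set

$$x_{k,i}=\langle u_{k,i},x\rangle,\qquad y_j=\langle e_j,x\rangle,\qquad \bar e=N^{-1/2}\sum_je_j,\qquad \bar y=\langle\bar e,x\rangle.$$

**Smoothing.** For convex $h$, let $\mathcal Mh(w)=\min_z\{h(z)+\frac\ell2\|z-w\|^2\}$. The minimizer $\hat w$ is the *proximal point*. The Moreau envelope $\mathcal Mh$ is convex and $\ell$-smooth, has the same minimum and minimizers as $h$, and satisfies $\nabla\mathcal Mh(w)=\ell(w-\hat w)\in\partial h(\hat w)$. We will often use the following fact.

**(M)** If $h'\le h$ are convex and agree at the proximal point of $h'$ at $w$, then $\mathcal Mh$ and $\mathcal Mh'$ have the same value and gradient at $w$.

Indeed, $\mathcal Mh\ge\mathcal Mh'$ everywhere, with equality at $w$.

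### 3.1 The Clock

#### Motivation

A strongly convex function lies strictly above its tangents. The gap lets us apply a small sideways force at one iterate without affecting any other iterate.

#### Mechanism

For $0<\kappa\le\ell/40$, let $Q(p)=0$ for $p\le r$ and $Q(p)=\frac\kappa2(p^2-r^2)$ on $[r,4r]$. Beyond $4r$, continue $Q$ along its tangent. Put $q=\mathcal MQ$ and $\bar\kappa=\kappa/(1+\kappa/\ell)$. Then $q'\ge0$, and

$$\hat p=\frac p{1+\kappa/\ell},\qquad q'(p)=\bar\kappa p\ge\kappa r\qquad\text{for } r(1+\kappa/\ell)\le p\le4r. \tag{1}$$

Let $p_t^k$ be the iterates of candidate $k$ on $q$, started at $3r$. Call $(k,t)$ *early* if $p_t^k\ge2.5r$. For an early pair, let $\tau_{k,t}$ be the tangent of $Q$ at $\hat p_t^k$, and define

$$\mathrm{gap}_{k,t}(p)=Q(\hat p)-\tau_{k,t}(\hat p).$$

The first two steps lower $p$ by at most $15\kappa r$, so $(k,2)$ is always early.

**Lemma 1.** Let $0<\kappa_0\le\ell/40$ and $\gamma'=c\gamma^5\kappa_0$, with $c$ small. There is $\kappa\in[\kappa_0/2,\kappa_0]$ such that:

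(a) $p_t^k\le r$ for all $k$ and all $t\ge4/\kappa$.

(b) If $(k,t)$ is early, then $\mathrm{gap}_{k,t}\ge\kappa^3r^2$ at $r$ and at every $p_{t'}^k$ with $t'\ne t$.

(c) $\mathrm{gap}_{k,2}(p_t^l)\ge\gamma'^2\kappa^3r^2$ whenever $(l,t)\ne(k,2)$.

*Proof.* (a) Velocities are nonpositive, so each step lowers $p$ by at least $0.9\,q'(p)$. By (1), the run is below $r+\kappa r/\ell$ after at most $3/\kappa$ steps, and its speed is then at least $0.9\kappa r$. For $\beta_-$ close to one, each of the next $\lceil3/\ell\rceil\le1/\kappa$ steps has length at least $\kappa r/3$.

(b) For an early pair, $\hat p_t^k\in[2r,3r]$. The function $Q$ is convex, and is $\kappa$-strongly convex on $[r,4r]$. The map $p\mapsto\hat p$ is nondecreasing and has slope at least $40/41$ on $[2r,4r]$. Hence

$$\mathrm{gap}_{k,t}(p)\ge\tfrac\kappa4\min\{|p-p_t^k|,\,r/2\}^2. \tag{2}$$

Every step from an early position has length at least $2\kappa r$, which gives (b).

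(c) Direct calculation gives $p_2=3r[(1-a_1\bar\kappa)^2-a_2\bar\kappa]$. Here $(a_1,a_2)=(\alpha,\alpha\beta)$ for HB and $(a_1,a_2)=(\alpha(1+\beta),\alpha\beta^2)$ for NAG. In both cases the map $(\alpha,\beta)\mapsto(2a_1+a_2,a_1^2)$ has a Lipschitz inverse on the image of $[0.9,1]^2$. So, for $k\ne l$,

$$|p_2^k-p_2^l|=3r\bar\kappa\,|b_0+b_1\bar\kappa|,\qquad c\gamma\le\max\{|b_0|,|b_1|\}\le C(1-\beta_-),$$

where $b_0,b_1$ do not depend on $\bar\kappa$ and the constants are absolute.

The set of $\bar\kappa\in[0,1/2]$ with $|b_0+b_1\bar\kappa|<\gamma'$ has length at most $C\gamma'/\gamma$. There are at most $K^2\le C\gamma^{-4}$ pairs, while $\bar\kappa$ ranges over an interval of length at least $\kappa_0/3$. Some $\kappa$ therefore gives $|p_2^k-p_2^l|\ge2\gamma'\kappa r$ for all $k\ne l$.

For $\beta_-$ close to one, all the points $p_2^l$ lie within $\kappa r$ of each other. Thus $|p_t^l-p_2^k|\ge\kappa r$ for $t\ne2$. Now apply (2). ∎

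### 3.2 The Relay

#### Motivation

Lemma 1(c) allows only a very small first push. We must amplify it and then sustain it against friction. HB can rebound from a fixed convex wall faster than it arrived. For NAG, we obtain the gain from a wall that the clock switches on for one step.

#### Mechanism

We first describe one link and omit the index $k$. A *wall* is a function

$$\omega(x)=\phi(x_{i-1}-\lambda x_i-z),$$

where $\phi$ is convex, nondecreasing and zero on $(-\infty,0]$.

Fix an integer $J\ge2$ such that $\varphi=\pi/(J+\frac12)$ satisfies $b:=2-2\cos\varphi\le\ell/2$. For $\nu>0$, define $\chi_\nu$ by

$$\chi_\nu(0)=0,\qquad \chi_\nu'(\zeta)=\min\Big\{\frac{b\ell}{\ell-b}\,\zeta_+,\ 2\nu\Big\}.$$

Its envelope has derivative $\min\{b\zeta_+,2\nu\}$.

**Lemma 2.** There are integers $m\ge800/\ell$ and $W\le m/2$, and a constant $\theta>0$, that depend only on $a$ and have the following property. Suppose that at time $t$ a run has $x_{i-1}=X\ge0$, $x_i=0$ and velocity $\nu u_{i-1}$, with $\nu>0$. Then there is a wall with

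$$0<\lambda\le2,\qquad z\ge X+m\nu/2,\qquad \phi'\le2\nu,$$

for which the statements below hold. For HB, the gradient $\nabla\mathcal M\omega$ is applied at every step. For NAG, it is applied at time $t+m$ only.

(a) At time $t+m+W$ the velocity is $\nu'u_i$. We may choose whether $\nu'/\nu$ lies in $[1+\theta,2]$ (a *gain*) or in $[\frac12,1]$ (a *loss*).

(b) Both coordinates stay nonnegative and change by at most $2\max\{\nu,\nu'\}$ per step.

(c) For HB, both coordinates are nondecreasing, and $\omega=0$ at time $t+m+W$.

*Proof.* Take $W=J+1$ for HB and $W=1$ for NAG. Let $m=\lceil800/\ell\rceil+2W$, and require $\beta_-^{m+1}\ge3/4$. The first $m$ steps are free of force. Let $X'$ be the value of $x_{i-1}$ at time $t+m$, when the velocity is $\beta^m\nu u_{i-1}$.

*NAG.* Choose $\lambda\in\{1,2\}$ and put

$$\varsigma=\beta^{m+1}\nu/\alpha,\qquad \phi(\zeta)=\varsigma\zeta_+,\qquad z=X'-\varsigma(1+\lambda^2)/\ell.$$

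Then $z\ge X+\frac34m\nu-10\nu/\ell\ge X+m\nu/2$. For $g=\varsigma(u_{i-1}-\lambda u_i)$, the point $x-g/\ell$ lies on the kink of $\omega$. Hence $\nabla\mathcal M\omega(x)=g$, and the new velocity is $\lambda\beta^{m+1}\nu u_i$. This proves (a). In this step $x_{i-1}$ falls by $\beta^{m+1}\nu$ and $x_i$ rises by $(1+\beta)\nu'$, which gives (b).

*HB.* Consider the scalar recursion

$$\xi_{j+1}=\beta\xi_j-\alpha b(\zeta_j)_+,\qquad \zeta_{j+1}=\zeta_j+\xi_{j+1},\qquad \xi_0=1,\quad\zeta_0\in\{1,\tfrac12\},$$

and put $\mu=-\xi_W$. At $\alpha=\beta=1$, its two solutions for $j\le J$ are

$$\zeta_j=\frac{\sin((j+1)\varphi)}{\sin\varphi}\qquad\text{and}\qquad\zeta_j=\frac{\sin((j+\frac12)\varphi)}{2\sin(\varphi/2)}.$$

They give $\mu=1/\cos(\varphi/2)$ and $\mu=\cos(\varphi/2)$, respectively. In both cases $\zeta_W<0$, and $b\zeta_j<1$ for all $j$. For $\beta_-$ close to one, these strict inequalities persist and $\mu$ stays close to the stated values.

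Choose

$$\lambda=\sqrt{\mu/\beta^W},\qquad z=X'-\zeta_0\beta^m\nu,\qquad \omega(x)=\chi_\nu\Big(\frac{x_{i-1}-\lambda x_i-z}{\sqrt{1+\lambda^2}}\Big).$$

Then $z\ge X+m\nu/2$, and the wall exerts no force before time $t+m$. From that time on, the motion normal to the wall is a scaled copy of the scalar recursion. The tangential velocity is multiplied by $\beta$ at each step. After $W$ steps the velocity is

$$\beta^m\nu\Big[\beta^Wu_{i-1}-\frac{\beta^W+\mu}{1+\lambda^2}(u_{i-1}-\lambda u_i)\Big]=\lambda\beta^{m+W}\nu\,u_i.$$

As $\beta_-\to1$, the ratio $\nu'/\nu$ tends to $\cos(\varphi/2)^{-1/2}$ or to $\cos(\varphi/2)^{1/2}$. This proves (a).

The wall only decelerates $x_{i-1}$. Its velocity ends at zero, so it is never negative. The wall only accelerates $x_i$, so its velocity lies between $0$ and $\nu'/\beta^W\le2\nu$. Together with $\zeta_W<0$, this proves (b) and (c). ∎

We now join $n$ links. They start at time 3 and end at time $t_1=3+n(m+W)$. Apply Lemma 1 with

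$$\kappa_0=\frac\ell{40}\quad\text{(HB)},\qquad \kappa_0=\min\Big\{\frac\ell{40},\frac{1-\beta_+}{6t_1}\Big\}\quad\text{(NAG)}.$$

A NAG step lowers $p$ by at most $3\kappa r/(1-\beta_+)$, so for NAG every pair with $t\le t_1$ is early. Set

$$A=\frac{\kappa^{3/2}r}{\sqrt{80m}},\qquad \delta=\gamma'A,\qquad s=4A,\qquad Z=\frac{mA}4,\qquad M=20mA. \tag{3}$$

The *plan* of run $k$ is as follows. At time 2 it receives the gradient $-\delta u_{k,0}$. It then passes through $n$ links of Lemma 2, with walls $\omega_{k,1},\dots,\omega_{k,n}$. We choose a gain when the incoming speed is at most $A$, and a loss otherwise.

The speeds entering and leaving the links are at most $2A$. After

$$n_0=\lceil\log(2/\gamma')/\log(1+\theta)\rceil$$

links, they are also at least $A/2$. We assume that $n\ge C\log(2/\gamma)$ with $C$ large. Since $n_0\le C'\log(2n/\gamma)$, this gives $n_0\le n/2$. Every wall has $\phi'\le s$, and the walls with $i>n_0$ have threshold $z\ge Z$.

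Define the convex, 1-Lipschitz function

$$\rho(x)=\Big(\sum_{k=1}^K\ \max_{n_0\le i<n}(x_{k,i}-Z/4)_+^2\Big)^{1/2}.$$

Let $h$ be the maximum of the following pieces, and let $F=\mathcal Mh$:

- the *base* $Q(p)$;
- the *triggers* $\tau_{k,2}(p)+\delta(\delta/\ell-x_{k,0})$;
- the *wall pieces* $Q_{k,i}(p)+\omega_{k,i}(x)$;
- the *cap* $Q(p)+2s(\rho(x)-M)$.

For HB, $Q_{k,i}=Q$. For NAG, $Q_{k,i}=\tau_{k,t}$, where $t$ is the time at which the plan uses $\omega_{k,i}$. In both cases $Q_{k,i}\le Q$, and $h$ is $3s$-Lipschitz in $x$. The cap will hide the walls from queries that probe many relays at once.

**Lemma 3.** Suppose a sequence has clock coordinate $p_t^k$ and follows the plan of run $k$ until time $t_1$, with the other relays at zero. Suppose that afterwards its relay coordinates stay fixed, except that $x_{k,n}$ may increase. Then $\nabla F$ at time $t$ consists of $q'(p_t^k)$ and the planned relay gradient, which is zero from time $t_1$ on.

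*Proof.* Select the trigger of run $k$ at time 2, its $i$-th wall piece when that wall exerts a nonzero planned force, and the base at all other times. The envelope of the selected piece has the required gradient. At its proximal point $(\hat p,\hat x)$ we have $\hat p=\hat p_t^k$, and the piece is at least $Q(\hat p)$. By (M), it suffices to show that every other piece is at most $Q(\hat p)$ there.

Each coordinate $x_{k,i}$ with $i<n$ moves during at most $3m$ steps, by at most $4A$ per step. The proximal shift is at most $3s/\ell\le mA$. So $\hat x_{k,i}\le M$, and the cap is at most $Q(\hat p)$.

The shift lowers a relay coordinate only when a wall piece is selected. If it is the $i$-th, with threshold $z_i$, then $\hat x$ lies on or beyond that wall. Hence

$$\hat x_{k,i-1}\ge z_i. \tag{4}$$

In particular, all relay coordinates of $\hat x$ are nonnegative. Since $\delta^2/\ell\le\gamma'^2\kappa^3r^2$, Lemma 1(c) handles the unselected triggers. The walls of the other relays vanish at $\hat x$.

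It remains to consider the unselected walls of relay $k$. For NAG they are at most $sM=\kappa^3r^2$, so Lemma 1(b) applies. For HB we show that they vanish. Let $X_i$ and $\nu_i$ be the position and speed entering link $i$.

- Before link $i$, we have $\hat x_{k,i-1}\le X_i+10\nu_i/\ell\le z_i$. Here the shift comes from the preceding wall or trigger, whose gradient has norm at most $10\nu_i$.
- During link $i$, an unselected wall has zero planned force. Then $\hat x=x$ minimizes it.
- At the end of link $i$ the wall vanishes. Afterwards $x_{k,i-1}$ is constant and $x_{k,i}$ is nondecreasing. Only wall $i+1$ shifts $x_{k,i}$ down, and then (4) gives $\hat x_{k,i}\ge z_{i+1}\ge X_{i+1}$. ∎

### 3.3 The Lock and the Key

#### Motivation

The function $F$ is easy to minimize. We add a shallow function that is hard to minimize, but is minimized by any sufficiently long move along $\bar e$. We hide this direction at the end of one relay.

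#### Mechanism

Consider the method with $\alpha=\beta=1$ on the scalar loss $\frac b2\zeta_+^2$, started at position $-1$ with velocity $1$. Its next two positions are $0$ and $1$.

While $\zeta>0$, the recursion is linear. Its characteristic polynomial is $X^2-(2-b)X+1$ for HB and $X^2-2(1-b)X+(1-b)$ for NAG. The roots are not real, so the position eventually becomes nonpositive. When this first happens, the velocity is $\zeta_{j+1}-\zeta_j<0$ for HB and $\zeta_{j+1}-(1-b)\zeta_j<0$ for NAG.

Thus, after a constant number $W_*$ of steps, the position is negative and the velocity is $-\mu_*<0$. The gradients met on the way sum to $1+\mu_*$, and one of them equals $b$. Put

$$\lambda_*=3(1+\mu_*),\qquad D=\frac{bA}{8\lambda_*},\qquad N=\Big\lfloor D\sqrt{\frac{\ell}{32\epsilon}}\Big\rfloor,$$

$$G=\frac{\ell D}{4N^{3/2}},\qquad \sigma=\frac{2G^2}\ell,\qquad\eta=\frac G{4\ell}.$$

The *lock* is

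$$F_{\rm lock}=\mathcal M\max\Big\{0,\ \max_{1\le j\le N}\big[(2N-j)\sigma-Gy_j\big]\Big\}.$$

It vanishes when every $y_j\ge D/\sqrt N$, because $GD/\sqrt N=2N\sigma$.

Choose an index $k^*$. Let $X\ge0$ and $\nu\in[A/2,2A]$ be the planned position and speed of $x_{k^*,n}$ at time $t_1$. Define

$$\omega_*(x)=\chi_\nu\Big(\frac{x_{k^*,n}-\lambda_*\bar y-X-\nu}{\sqrt{1+\lambda_*^2}}\Big),\qquad \varpi(x)=\frac1{\sqrt N}\sum_j(-y_j-2\eta)_+.$$

The *key* is $F_{\rm key}=\mathcal M\max\{\omega_*,s\varpi\}$. The term $\varpi$ prevents an algorithm from exposing $\omega_*$ through the lock directions it already knows. Finally, set

$$f_0=F+F_{\rm key}+F_{\rm lock}.$$

This function is nonnegative, convex, $3\ell$-smooth and $R$-Lipschitz. It vanishes at $(r,D\bar e)$, where Lemma 1(b) handles the triggers. This point is within distance $R$ of $w_0$.

**Lemma 4.** There is a constant $C$ such that, if $N\ge Cn$, then run $k^*$ on $f_0$ satisfies $f_0(w_t)=0$ for all $t\ge Cn$.

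*Proof.* When all $y_j\ge0$, the function $\varpi$ vanishes at the proximal point of $\omega_*$, so $\nabla F_{\rm key}=\nabla\mathcal M\omega_*$ by (M). Every component of $\nabla f_0$ along an $e_j$ is then nonpositive. By induction, all $y_j$ are nonnegative and nondecreasing along the run.

Until time $t_1$ we have $x_{k^*,n}\le X$, so the key exerts no force. By Lemma 3, the run follows its plan.

The gradient of the lock has a component of size at most $G/\sqrt N$ along $\bar e$. Up to time $t_1+W_*$, its direct contribution to $\bar y$ and to the velocity of $\bar y$ is at most

$$2(t_1+W_*)^2G/\sqrt N\le C'\nu\,n^2/N^2.$$

This is an arbitrarily small multiple of $\nu$ when $N/n$ is large.

Now consider $(x_{k^*,n},\bar y)$ during the $W_*$ steps after $t_1$. First omit the contribution of the lock and set $\alpha=\beta=1$. The motion normal to $\omega_*$ is then a scaled copy of the scalar motion above. It has three properties.

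- The total impulse on $x_{k^*,n}$ is $(1+\mu_*)\nu/(1+\lambda_*^2)\le\nu/9$. So this coordinate increases at every step and ends with positive velocity.
- At one step, $-\alpha\nabla F_{\rm key}$ has component $b\nu\lambda_*/(1+\lambda_*^2)\ge2D$ along $\bar e$.
- At the end, the argument of $\chi_\nu$ and its velocity are both negative.

After scaling by $\nu$, these finitely many steps depend continuously on $\alpha$, $\beta$, the initial state and the external forces. Hence the three properties hold for the actual run, with $D$ in place of $2D$, once $\beta_-$ is close to one and $N/n$ is large. By the first property and Lemma 3, $F$ exerts no force on $x$ during these steps.

The second property gives $y_j\ge D/\sqrt N$ for every $j$. From then on the lock vanishes, and the run moves away from $\omega_*$ with $x_{k^*,n}$ nondecreasing. So no summand exerts a force on $x$ again. By Lemma 1(a), the whole gradient is zero for $t\ge\max\{t_1+W_*,4/\kappa\}$, and this time is at most $Cn$. ∎

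### 3.4 Theoretical Analysis

We first make distant queries uninformative. Put $\Delta=R(2T^2+11/\ell)$ and $B(w)=2R(\|w-w_0\|-\Delta)$. Define $H$ by $H(0)=0$ and $H'(t)=\min\{t_+/(R\Delta),1\}$. The final loss is

$$f=f_0+H(B-f_0). \tag{5}$$

**Lemma 5.** The loss $f$ belongs to $\mathcal F(L,R)$ and has minimum zero. It equals $f_0$ when $\|w-w_0\|\le\Delta$, and it equals $B-R\Delta/2$ when $\|w-w_0\|\ge4\Delta$. The first $T$ steps of every candidate are the same on $f$ and on $f_0$.

*Proof.* The map $(t,t')\mapsto t+H(t'-t)$ is convex and nondecreasing in both arguments, so $f$ is convex. The two identities follow from $0\le f_0(w)\le R(\|w-w_0\|+R)$.

We have $\nabla f=(1-H')\nabla f_0+H'\nabla B$, where $H'=0$ inside the ball of radius $\Delta$. The Lipschitz constant of $\nabla f$ is therefore at most

$$3\ell+\frac{2R}\Delta+\frac{(3R)^2}{R\Delta}\le4\ell\le L.$$

Finally, a run on $f_0$ moves by at most $2RT^2\le\Delta$ in $T$ steps. ∎

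Next we bound what one query can reveal. Suppose the *revealed* vectors are $e_1,\dots,e_j$, with $j<N$, and $u_{k,0},\dots,u_{k,i_k}$ for each $k$, with $i_k\ge n_0$. Call $w=(p,x)$ *regular* if $|\langle u,x\rangle|\le\eta$ for every unrevealed vector $u$ of the construction.

Let $\tilde\rho$ be $\rho$ with the unrevealed coordinates omitted. For a query $w$, define

$$S=\begin{cases}\emptyset&\text{if }\tilde\rho(x)>3M,\\ \{k:\ i_k<n,\ x_{k,i_k}\ge3Z/8\}&\text{otherwise.}\end{cases}$$

Each member of $S$ contributes at least $(Z/8)^2$ to $\tilde\rho^2$. Hence $|S|\le C_1:=(24M/Z)^2$, an absolute constant. The *revealing rule* reveals $e_{j+1}$ and the vectors $u_{k,i_k+1}$ for $k\in S$. Its choice depends only on $w$ and the vectors already revealed.

Define a truncation $f_0'$ of $f_0$ as follows.

- In $F$, replace $\rho$ by $\tilde\rho$, and delete the walls that involve a vector still hidden after the rule is applied.
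- In $F_{\rm lock}$, delete the pieces with index greater than $j+1$.
- In $F_{\rm key}$, delete $\omega_*$ and the terms of $\varpi$ with index greater than $j$.

Thus $f_0'$ depends only on revealed vectors, and it does not depend on $k^*$.

**Lemma 6.** If $w$ is regular and $i_{k^*}<n$, then $f_0=f_0'$ on the ball of radius $\eta$ around $w$.

*Proof.* Fix a point of this ball. Its previously unrevealed coordinates are at most $2\eta$ in absolute value. We apply (M) to each summand.

*The relays.* Let $(\hat p,\hat x)$ be the proximal point of the truncated maximum. By (3) and $m\ge800/\ell$,

$$\|\hat x-x\|\le\eta+3s/\ell\le Z/8.$$

The previously unrevealed coordinates of $\hat x$ are therefore at most $Z/4$ in absolute value. So $\rho(\hat x)=\tilde\rho(\hat x)$, and every wall $\omega_{k,i}$ with $i\ge i_k+2$ vanishes at $\hat x$.

The other deleted walls have $i=i_k+1$ and $k\notin S$. They satisfy

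$$\omega_{k,i_k+1}(\hat x)\le s\,(\hat x_{k,i_k}-Z/2)_+.$$

If $\tilde\rho(x)\le3M$, the right side is zero because $k\notin S$. Otherwise $\rho(\hat x)\ge2M$, and the right side is at most $s\rho(\hat x)\le2s(\rho(\hat x)-M)$. Since $Q_{k,i}\le Q$, every deleted piece is dominated by the base or by the cap.

*The lock.* At the proximal point of the truncation, $y_{j+1}\le2\eta+G/\ell$, and the later coordinates are unchanged. Piece $j+1$ is at least $(2N-j-\frac74)\sigma$ there, and every deleted piece is at most this value.

*The key.* The proximal map of the truncation changes neither $x_{k^*,n}$ nor any $y_i$ with $i>j$. So the deleted terms of $\varpi$ vanish at the proximal point. There we also have $x_{k^*,n}\le2\eta$ and $-\bar y\le\varpi+2\eta\sqrt N$. Since

$$2\eta(1+\lambda_*\sqrt N)\le A/2\le X+\nu,$$

the argument of $\chi_\nu$ is at most $\varpi$. Hence $\omega_*\le s\varpi$. ∎

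**Proposition 1.** There are constants $c_0,C_0>0$ with the following property. Put $E_n=E$ for HB and $E_n=En^{-3/2}$ for NAG. Suppose that

$$n\ge C_0\log(2/\gamma),\qquad T\ge C_0n,\qquad E_n\ge C_0n.$$

Then there is a random loss in $\mathcal F(L,R)$, in dimension polynomial in $K$, $T$ and $E$, such that:

(a) some candidate is always at an exact minimizer at time $T$;

(b) every algorithm with at most $c_0\min\{Kn,E_n\}$ queries has error greater than $\epsilon$ with probability at least $3/4$.

*Proof.* Draw the orthonormal vectors uniformly, and draw $k^*$ uniformly and independently of them. By (3) and the choice of $\kappa$, we have $cE_n\le N\le CE_n$. Lemmas 4 and 5 give (a).

For (b), fix the internal randomness of the algorithm. Take $c_0$ so small that it makes at most $\min\{N-1,\,Kn/(16C_1)\}$ queries.

Run the algorithm against a simulated oracle. Initially reveal all $u_{k,i}$ with $i\le n_0$. Answer a query with $\|w-w_0\|>4\Delta$ using $B-R\Delta/2$. For any other query, apply the revealing rule and answer using (5) with $f_0'$ in place of $f_0$.

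At every stage of the simulation, the next query or the output is determined by the revealed vectors. Given these vectors, each hidden vector $u$ is uniform on the unit sphere of their orthogonal complement. If $d\ge2(K(n+1)+N)$ and $\|x\|\le4\Delta$, then $\mathbb E\langle u,x\rangle^2\le32\Delta^2/d$.

By Markov's inequality and a union bound, the probability that some query or the output is within distance $4\Delta$ of $w_0$ but not regular is at most

$$\frac{32N(Kn+N)\Delta^2}{d\eta^2}.$$

A polynomially large $d$ makes this at most $1/8$.

Revealing $u_{k,n}$ requires $n-n_0\ge n/2$ revelations in relay $k$. The simulation therefore completes at most $K/8$ relays. It is independent of $k^*$, so it completes relay $k^*$ with probability at most $1/8$.

Outside these two events, Lemmas 5 and 6 show by induction that the simulated answers are the true ones. If the output $w$ is farther than $4\Delta$ from $w_0$, then $f(w)\ge5R\Delta>\epsilon$. Otherwise it is regular and $e_N$ is hidden. Keeping only the last piece of the lock gives

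$$f(w)\ge F_{\rm lock}(w)\ge N\sigma-G\eta-\frac{G^2}{2\ell}\ge\frac{N\sigma}2=\frac{\ell D^2}{16N^2}\ge2\epsilon.\qquad∎$$

For the upper bounds we use the standard guarantee of the fast gradient method [17, 4, 20]. After $j\ge1$ gradient queries from $w_0$, its output $z_j$ satisfies

$$f(z_j)\le f(u)+\frac{2L\|u-w_0\|^2}{(j+1)^2}\qquad\text{for every }u. \tag{6}$$

**Theorem 1 (heavy ball).** For every $a\in(0,1]$ there are $\beta_-<1$ and $c,C>0$ with the following property. Let $\mathcal G$ be a grid of $K$ candidates with spacing $\gamma$, as in Definition 2. If $T\ge C\log(2/\gamma)$ and $E\ge C$, then for HB

$$c\min\{KT,E\}\le\mathrm{Cost}(\mathcal G,T,\epsilon)\le\min\{K(T+1),\lceil\sqrt2\,E\rceil\}.$$

*Proof.* Grid search and (6) give the upper bound. For the lower bound, take $n=\lfloor\min\{T,E\}/C_0\rfloor$. If $T\le E$, apply Proposition 1 to $\mathcal G$. If $T>E$, apply it to a single candidate, with $\gamma=1$. This gives $c_0\min\{n,E\}\ge cE$. ∎

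**Theorem 2 (Nesterov momentum).** For every $a\in(0,1]$ there is $\beta_-<1$ such that, for every $\beta_+\in(\beta_-,1)$, there are $c,C>0$ with the following property. Let $\mathcal G$ be a grid of $K$ candidates with spacing $\gamma$ and weights at most $\beta_+$. If $T\ge C\log(2/\gamma)$ and $E\ge T^{5/2}$, then for NAG

$$\mathrm{Cost}(\mathcal G,T,\epsilon)\ge c\min\{KT,\ ET^{-3/2}\}.$$

In particular, the cost is $\Theta(KT)$ when $E\ge KT^{5/2}$.

*Proof.* Apply Proposition 1 with $n=\lfloor T/C_0\rfloor$. Grid search gives the matching upper bound. ∎

By Proposition 1(a), both lower bounds remain valid for any larger set of candidates. For example, fix $\alpha=1/L$ and take the weights $0,\frac1K,\dots,\frac{K-1}K$ with $K\ge C$. A constant fraction of them exceed $\beta_-$. So the cost for HB is $\Theta(\min\{KT,E\})$ whenever $T\ge C\log K$ and $E\ge C$.

**Corollary 1 (the best fixed weight).** Fix $a\in(0,1]$ and let $\mathcal G=\{a/L\}\times[0,1)$. If $E\ge C$ and $T\ge C\log E$, then the cost is $\Theta(E)$ for HB and at least $cE/\log^{3/2}E$ for NAG. On the hard losses, some fixed weight is at an exact minimizer at time $T$.

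*Proof.* Take $\lceil E\rceil$ equally spaced weights in $[\beta_-,(1+\beta_-)/2]$, so that $\gamma\ge c/E$. Apply Proposition 1 with $n=\lceil C_0\log(2/\gamma)\rceil=O(\log E)$. The upper bound follows from (6). ∎

## 4 Benchmarks That Can Be Matched

Two short consequences of classical results show what the lower bounds depend on.

### 4.1 Quadratic Losses

On a convex quadratic with Hessian $P$, every candidate satisfies

$$w_T\in w_0+\mathrm{span}\{g_0,Pg_0,\dots,P^{T-1}g_0\}.$$

Differences of gradients give products with $P$. So $T+1$ queries suffice to minimize the loss over this space, and hence to match all candidates at once. Quadratic examples, such as the one motivating DEAM, cannot exhibit the price of tuning.

### 4.2 Relative Accuracy and Restarts

**Proposition 2.** Let $f$ be convex and $L$-smooth, and consider NAG candidates with $\alpha\le1/L$ and $\beta\in[0,1]$.

(a) For $0<\vartheta<1$, the fast gradient method with $\lceil2(T+1)/\sqrt\vartheta\rceil$ queries achieves at least a fraction $1-\vartheta$ of the decrease $f(w_0)-f(w_T)$ of every candidate.

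(b) Suppose that from every starting point in $\{f\le f(w_0)\}$, some candidate has value at most $V<f(w_0)$ at time $T$. Then $3(T+1)j$ queries suffice to reach value $V+2^{-j}(f(w_0)-V)$.

*Proof.* Put $z_0=w_0$ and $z_{t+1}=w_t-\alpha g_t$. Then $z_{t+1}-z_t=v_{t+1}$ and $w_t=z_t+\beta v_t$. Convexity and smoothness give the familiar energy inequality (cf. [5])

$$f(z_{t+1})+\frac{\|v_{t+1}\|^2}{2\alpha}\le f(z_t)+\frac{\beta^2\|v_t\|^2}{2\alpha}.$$

Let $u$ be the best of $z_0,\dots,z_{T+1}$, and let $\Gamma=f(w_0)-f(u)\ge0$. Then $f(u)\le f(w_T)$ and $\|u-w_0\|\le(T+1)\sqrt{2\Gamma/L}$. By (6), the output has value at most $f(u)+\vartheta\Gamma$. This proves (a).

For (b), restart every $3(T+1)$ queries. The same estimate with $\vartheta=1/2$ shows that each round does not increase $f$ and at least halves $(f-V)_+$. ∎

Since $f(w_0)-\min f\le LR^2/2$, a relative tolerance $\vartheta$ implies an additive tolerance $\vartheta LR^2/2$. By Corollary 1, with $T=C\log(1/\vartheta)$, the factor $\vartheta^{-1/2}$ in (a) is therefore optimal up to logarithms. By (b), it can be replaced by $\log(1/\vartheta)$ when the benchmark succeeds from every starting point in the sublevel set.

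## 5 Conclusion

We have determined the query cost of matching the best heavy-ball run on smooth convex losses, for learning rates of order $1/L$, weights near one and at least logarithmic horizons. No adaptive rule improves by more than a constant factor on the better of grid search and the fast gradient method. The exponential gap between hindsight and adaptation also occurs for Nesterov momentum, so it does not come from the divergence of heavy ball.

The results have limits. The threshold $\beta_-$ comes from continuity arguments, and we do not claim that it covers the default weight $0.9$. The hard losses are high-dimensional and not strongly convex, and the successful run uses exact gradients and exact parameters. For Nesterov momentum, the cost at intermediate tolerances remains open.
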